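\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\1{\mathbf{1}}
\def\e{\varepsilon}
\def\<{\langle}
\def\>{\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{Ass}{Assumption}

\begin{document}
\title[Attainable penalties]{The attainable penalties for model selection in non-Gaussian regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Y=f+\xi$, where $f\in\R^n$ is unknown and the errors have exponential or heavier tails. Given an arbitrary collection of models and a penalty, we ask whether some estimator, of any kind, satisfies the corresponding oracle inequality for the squared Euclidean loss with leading constant $1+\e$. The answer consists of two conditions. One is the classical bound on local entropy. The other limits the energy that a competitor can hide under the large errors. In the first part of the paper we show that they are sufficient, by means of a single procedure based on clipped tests. In the second part we show that they are necessary for every estimator, even when the errors are i.i.d.\ with a known density. Between the two statements, the penalty is multiplied by a power of $1/\e$, and $\e$ by a factor of order $\log n$ for polynomial tails and $\log^*n$ for exponential tails. The factor $\log^*n$ cannot be improved. It disappears when independence is replaced by a Bernstein-type bound on the linear forms of $\xi$, and the characterization is then dimension-free.
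\end{abstract}
\maketitle

\section{Introduction}
\subsection{What do we want to know?}
We observe
\[
Y_i=f_i+\xi_i,\qquad i=1,\ldots,n,
\]
where $f\in\R^n$ is unknown and the errors are centered, with a known scale that we take equal to 1. Given linear spaces $\{S_m,\ m\in\mathcal M\}$ and a penalty, a model selection theorem provides an estimator $\hat f$ such that
\begin{equation}\label{oracle0}
\E|f-\hat f|_2^2\le\inf_{m\in\mathcal M}\Big\{(1+\e)\inf_{g\in S_m}|f-g|_2^2+{\rm pen}(m)\Big\}\quad\text{for all }f\in\R^n.
\end{equation}
For Gaussian errors, one may take ${\rm pen}(m)$ of order $\dim S_m+\Delta_m$ as soon as $\sum_me^{-\Delta_m}\le1$. This already fails for Laplace errors, because the position of the $S_m$ with respect to the coordinate axes starts to matter. Our question is the following: for a given collection and a given error distribution, for which penalties can \eqref{oracle0} be achieved at all?

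We answer it for arbitrary collections when $\e$ is small. We introduce two conditions on the penalty, (E) and (S), and prove four results.
\begin{itemize}
\item Under (E) and (S), an explicit estimator satisfies an inequality of the form \eqref{oracle0} (Theorem~\ref{upper}).
\item If any estimator satisfies \eqref{oracle0} for i.i.d.\ errors with density $p$, then (E) and (S) hold (Theorem~\ref{lower}). Our estimator then satisfies \eqref{oracle0} with $CJ\e$ and $C\e^{-3}{\rm pen}$ in place of $\e$ and ${\rm pen}$, for all independent errors with tails no heavier than those of $p$. Here $J=O(\log n)$ for polynomial tails and $J=O(\log^*n)$ for exponential or stretched exponential tails.
\item Over the class of Bernstein-type errors, the same holds with $J=1$ (Theorem~\ref{bern}).
\item For i.i.d.\ Laplace errors, the order $\log^*n$ of $J$ is exact (Theorem~\ref{counter}).
\end{itemize}

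These results have limits. They require $J\e$ to be smaller than a numerical constant, so they characterize neither oracle inequalities with a large leading constant nor the minimax risk of a well-specified model. We have not optimized the powers of $\e$, and we do not prove that the factor $\log n$ is needed for polynomial tails. The estimator is not meant to be computed.

\subsection{Penalties in non-Gaussian regression}
The Gaussian theory is due to Birg\'e \& Massart (2001). Baraud (2000) dealt with finitely many moments and collections of polynomial size, and Sauv\'e (2009) with histograms under exponential moments. Our starting point is Baraud (2010), who used generic chaining to handle general collections under Bernstein's condition. His penalty involves the ratio of the sup-norm to the Euclidean norm on $\sum_mS_m$, and the sup-norms of the projectors onto the spaces $S_m+S_{m'}$. All these papers give sufficient conditions for penalized least squares. The minimal penalties of Birg\'e \& Massart (2007) also concern that particular procedure.

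For Gaussian errors, the best performance of any estimator over a convex set is given by local entropy, see Le Cam (1973), Birg\'e (1983) and Neykov (2023). With heavier tails the rates may differ from the Gaussian ones. They are known for specific models, such as sparse vectors (Comminges {\it et al}, 2021). The general results that we know of belong to other settings. Some use another loss: the Hellinger distance in Baraud, Birg\'e \& Sart (2017), the $\ell_1$-norm in Baraud \& Maillard (2025). Others use a random design, as in Han \& Wellner (2019) or Lugosi \& Mendelson (2020). Peng, Prasadan \& Neykov (2026) recover the Gaussian rate on star-shaped sets from a number of replicates of $Y$ at least of the order of the local entropy. With one observation and the Euclidean loss, we are not aware of an earlier converse that applies to every collection and every penalty.

\subsection{From spread sets to lower bounds}
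Suppose that in a typical sample of errors one can find a set of large coordinates that covers a fair part of some competitor. This random set is {\it spread} in the sense of Talagrand (2010): it is unlikely to contain any given subset. If it is planted in a new sample of errors, it cannot be found again. This is the statistical reading, due to Mossel {\it et al} (2022), of the spread lemma of Alweiss {\it et al} (2021) and Frankston {\it et al} (2021). Our Lemma~\ref{spread} adapts the second moment argument of Mossel {\it et al} to additive errors and to coordinates of different heights. It can only treat a limited range of heights at a time, and $J$ is the number of ranges.

The estimator follows the approach through tests between the points of a net (Birg\'e, 2006). The tests are clipped, in the spirit of Huber (1965) and Catoni (2012). They are combined by means of the quadratic term of $Q$-aggregation (Dai, Rigollet \& Zhang, 2012) and the intersection argument behind Kirszbraun's theorem. Condition (S) has the form of an offset complexity (Liang, Rakhlin \& Sridharan, 2015). Generic chaining enters only through Theorem~\ref{bern}.

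\subsection{Organisation of the paper and main notations}
Section~\ref{sec2} presents the conditions and the estimator. The converses are stated in Section~\ref{sec3} and applied to histograms in Section~\ref{sec4}. Section~\ref{sec5} contains the proofs.

We write $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$ for the usual norms, $B(x,r)$ for the closed Euclidean ball and $|I|$ for the cardinality of a set $I$. A set is $r$-separated if its points are at mutual distances larger than $r$. The projection of $y\in\R$ onto $[-\tau,\tau]$ is denoted $[y]_\tau$. The integer $\log^*n$ is the number of times the logarithm must be applied to $n$ to reach a value at most 1. The letters $C$ and $c$ denote positive constants that may change from line to line. They are numerical unless stated otherwise.

\section{Two conditions and an estimator}\label{sec2}
\subsection{Penalties and errors}
We call {\it penalty} any function $\omega:\R^n\to[1,+\infty]$ such that $\omega(0)<+\infty$ and
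\begin{equation}\label{star}
\omega(tg)\le\omega(g)\qquad\text{for all }g\in\R^n,\ t\in[0,1].
\end{equation}
We set $G=\{\omega<+\infty\}$. An estimator $\hat f$ satisfies ${\rm O}(\e,\omega)$, for a given distribution of $\xi$, if
\[
\E|f-\hat f|_2^2\le\inf_{g\in G}\big\{(1+\e)|f-g|_2^2+\omega(g)\big\}\quad\text{for all }f\in\R^n.
\]
Inequality \eqref{oracle0} with ${\rm pen}\ge1$ corresponds to $\omega(g)=\inf\{{\rm pen}(m):g\in S_m\}$. The $S_m$ need not be linear: cones, or convex sets that contain 0, are allowed. So is $\omega=1+\|\cdot\|$ for any seminorm.

We use two classes of errors. The class $\mathcal I$ consists of the vectors with independent centered coordinates of variances at most 1. The class $\mathcal B$ consists of the vectors, with possibly dependent coordinates, such that
\begin{equation}\label{B}
\log\E e^{\<t,\xi\>}\le|t|_2^2\qquad\text{whenever }|t|_\infty\le1.
\end{equation}
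Up to scaling, \eqref{B} is Assumption~1 of Baraud (2010) for the process $t\mapsto\<t,\xi\>$. It is the only consequence of independence that his model selection theorem uses.

\subsection{The two conditions}
The first condition does not involve the errors.

\medskip\noindent
{\bf Condition (E).} {\it For all $r\ge1$ and $x\in\R^n$, every $r$-separated subset of $\{\omega\le r^2\}\cap B(x,4r)$ has at most $e^{r^2}$ points.}
\medskip

For a finite collection of linear spaces, a volume argument shows that (E) holds if ${\rm pen}(m)\ge3\dim S_m+\Delta_m$ with $\sum_me^{-\Delta_m}\le1$.

For $A\ge1$, we define the energy of $u\in\R^n$ that is {\it hidden} by $\xi$ as
\[
H_A(u,\xi)=\sum_{i=1}^nu_i^2\,\1\{A\le|u_i|\le|\xi_i|\}.
\]

\noindent
{\bf Condition ${\rm S}(\e,A,K)$.} {\it For all $x\in G$ and all finite nonempty $F\subset G$,}
\[
\E\max_{g\in F}\Big\{\frac1\e H_A(g-x,\xi)-|g-x|_2^2-K\omega(g)\Big\}\le K\omega(x).
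\]

In words, no competitor $g$ hides more than a fraction $\e$ of its squared distance to $x$, unless the penalties pay for it. The condition becomes weaker as $\e$, $A$ or $K$ increases. It depends only on the moduli of the errors, and a huge error counts no more than the coordinate it hides.

\subsection{The estimator}
Let $0<\e\le2^{-12}$ and $A,K\ge1$. For a large enough numerical constant $C_0$, set
\[
M=\frac1{32\e},\qquad L=C_0\Big(K+\frac{A^2}{\e}\log\frac A\e\Big).
\]
For $k\ge0$, let $\mathcal N_k$ be a maximal $2^k$-separated subset of $\{\omega\le4^k\}$. Let $\mathcal N=\bigcup_k\mathcal N_k$ and $w(g)=L\min\{4^k:g\in\mathcal N_k\}$. For $g,g'\in\mathcal N$ and $u=g'-g$, define
\[
T(g,g')=2\sum_{i:\,u_i\neq0}u_i\Big[Y_i-\frac{g_i+g_i'}2\Big]_{\tau_i},\qquad\tau_i=M\Big(|u_i|+\frac1{|u_i|}\Big).
\]
Without clipping, $T(g,g')$ would be $|Y-g|_2^2-|Y-g'|_2^2$. For $v\in\R^n$, let
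\[
\Gamma(v)=\inf_{g\in\mathcal N}\sup_{g'\in\mathcal N}\Big\{|g'-v|_2^2+T(g,g')+w(g)-w(g')-\frac12|g'-g|_2^2\Big\}\in[0,+\infty].
\]
By Lemma~\ref{balls} below, the balls $B(v,\sqrt{\Gamma(v)})$, $v\in\mathbb Q^n$, always have a common point. We define $\hat f$ as the point of smallest norm in their intersection.

\begin{thm}\label{upper}
Let $\omega$ satisfy {\rm (E)}. For every $\xi\in\mathcal I\cup\mathcal B$ for which ${\rm S}(\e,A,K)$ holds, the estimator $\hat f$ satisfies ${\rm O}(2^{11}\e,8L\omega)$.
\end{thm}

\section{The main results}\label{sec3}
\subsection{Errors with a given density}
\begin{Ass}\label{dens}
The density $p(y)=e^{-V(|y|)}$ has variance 1, and $V$ is concave, nondecreasing and Lipschitz on $[0,+\infty)$. For some $x_0\ge1$, the function $y^3p(y)$ is nonincreasing on $[x_0,+\infty)$.
\end{Ass}

Up to scaling, this covers the Laplace density, the densities proportional to $\exp(-(1+|y|)^\alpha)$ with $0<\alpha<1$, and the Pareto densities proportional to $(1+|y|)^{-\gamma-1}$ with $\gamma>2$.

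We denote by $\eta$ a vector with i.i.d.\ coordinates of density $p$, and set $q(y)=\P(|\eta_1|\ge y)$. Let $\mathcal P(p)$ be the set of those $\xi\in\mathcal I\cup\mathcal B$ such that
\begin{equation}\label{tails}
\P(|\xi_i|\ge y_i\text{ for all }i\in I)\le\prod_{i\in I}q(y_i/2)
\end{equation}
for all $I\subset\{1,\ldots,n\}$ and all $y_i\ge6$. It contains $\eta$ and every $\xi\in\mathcal I$ with lighter tails. When $p$ is the Laplace density, $q(y)=e^{-\sqrt2y}$ and $\eta\in\mathcal B\subset\mathcal P(p)$. Indeed, \eqref{B} and a union bound over the signs bound the left-hand side of \eqref{tails} by $\prod_{i\in I}2e^{1-y_i}$.

Starting from $x_0$, define
\[
\varrho_j=\inf_{y\ge x_j}\frac{p(y)}{p(2y)}\ge8,\qquad x_{j+1}=\varrho_j^{1/3}x_j,
\]
and let $J$ be the smallest $j\ge1$ such that $n\,\E[\eta_1^2\1\{|\eta_1|\ge x_j\}]\le1$. Since $x_{j+1}\ge2x_j$, we have $J=O(\log n)$ for Pareto densities. In the other two examples $\varrho_j\ge\exp(c_px_j^\alpha)$ for some $c_p>0$ (with $\alpha=1$ for Laplace), so that $J=O(\log^*n)$.

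\begin{thm}\label{lower}
Let $p$ satisfy Assumption~\ref{dens}, let $\omega$ be a penalty and $0<\e\le1$. Assume that some estimator satisfies ${\rm O}(\e,\omega)$ when $\xi=\eta$. Then $C_p\,\omega$ satisfies {\rm (E)} for a constant $C_p$ depending on $p$ only, and
\[
{\rm S}\big(64J\e,\ 300x_0\e^{-1/2},\ 44\e^{-3}\big)
\]
holds for every $\xi\in\mathcal P(p)$.
\end{thm}

Applying Theorem~\ref{upper} to the penalty $C_p\,\omega$ gives the following.

\begin{cor}
Under the assumptions of Theorem~\ref{lower}, if $J\e\le2^{-18}$, the estimator of Section~\ref{sec2} can be tuned so as to satisfy ${\rm O}(2^{17}J\e,\,C'_p\,\e^{-3}\omega)$ for all $\xi\in\mathcal P(p)$ simultaneously. The constant $C'_p$ depends on $p$ only.
\end{cor}

The competing estimator may be designed for the collection at hand and may use the exact form of $p$. Up to the stated factors, it cannot do better than $\hat f$. In particular, i.i.d.\ Laplace errors are least favorable in $\mathcal B$ up to $\log^*n$, for every collection of models.

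\subsection{Bernstein-type errors}
Over the class $\mathcal B$ no factor depends on $n$. Moreover, the criterion can be expressed through a canonical Laplace process, an object that generic chaining describes exactly. In this subsection and the next, $p$ is the Laplace density.

\medskip\noindent
{\bf Condition ${\rm W}(\e,K)$.} {\it For all $x\in G$ and all finite nonempty $F\subset G$, there exist vectors $(t_g)_{g\in F}$ such that}
\[
\E\max_{g\in F}\Big\{\frac{\<t_g,\eta\>+|g-x-t_g|_2^2}{2\e}-|g-x|_2^2-K\omega(g)\Big\}\le K\omega(x).
\]

The choice $t_g=g-x$ gives the process that appears in the analysis of penalized least squares. The freedom to move $g-x$ a little before chaining accounts for all that other estimators can gain.

\begin{thm}\label{bern}
Let $\omega$ be a penalty, $0<\e\le1/4$ and $K\ge1$.
\begin{enumerate}
\item[(i)] If some estimator satisfies ${\rm O}(\e,\omega)$ for all $\xi\in\mathcal B$, then $C\omega$ satisfies {\rm (E)} and $\omega$ satisfies ${\rm W}(\e,\e^{-3})$.
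\item[(ii)] ${\rm W}(\e,K)$ implies ${\rm S}(C\e,1/\e,K)$ for every $\xi\in\mathcal B$.
\end{enumerate}
Consequently, for $\e\le c$, {\rm (E)} and ${\rm W}(\e,\e^{-3})$ imply that the estimator of Section~\ref{sec2} satisfies ${\rm O}(C\e,C\e^{-4}\omega)$ for all $\xi\in\mathcal B$.
\end{thm}

\subsection{A counter-example}
One might expect the factor $\log^*n$ in Theorem~\ref{lower} to be an artefact of the proof. It is not.

\begin{thm}\label{counter}
Let $n$ be large enough and $d=\lfloor(\log^*n)/2\rfloor$. There exists a penalty $\omega$ on $\R^n$ with the following properties.
\begin{enumerate}
\item[(i)] Some estimator satisfies ${\rm O}(C/d,C\omega)$ for i.i.d.\ Laplace errors.
\item[(ii)] ${\rm S}(1/8,2^d,2^d)$ fails for these errors, and no estimator satisfies ${\rm O}(c,c\,2^d\omega)$ for all $\xi\in\mathcal B$.
\end{enumerate}
\end{thm}

Hence $J$ cannot be replaced by $o(\log^*n)$ in Theorem~\ref{lower}, even if $A$ and $K$ are allowed to be arbitrary powers of $1/\e$. The mechanism is that a large number of low spikes can be detected without being located, and their presence reveals where the higher spikes are.

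\section{Application to the selection among histograms}\label{sec4}
Let $n=N\ell$ with $N\ge2$, and cut $\{1,\ldots,n\}$ into $N$ cells of $\ell$ consecutive integers. Let $\mathcal M$ be the set of all partitions into intervals that are unions of cells, and $S_m$ the space of vectors that are constant on each interval of $m$. Denote by $\lambda^*$ the infimum of those $\lambda\ge1$ for which some estimator satisfies \eqref{oracle0} with ${\rm pen}(m)=\lambda|m|$ when $\xi=\eta$.

\begin{prop}\label{histo}
Fix $0<\e\le2^{-7}$.
\begin{enumerate}
\item[(i)] For Laplace errors, with constants depending on $\e$ only,
\[
c\Big(\log N+\frac{\log^2N}\ell\Big)\le\lambda^*\le C\Big(\log N+\frac{\log^2N}\ell\Big).
\]
\item[(ii)] For Pareto errors of index $\gamma>2$, with constants depending on $\e,\gamma,\ell$ only,
\[
c\,N^{2/(\gamma k_2)}\le\lambda^*\le C\,N^{2/(\gamma k_1)},\qquad k_1=\lceil2^{-11}\e\ell\rceil,\quad k_2=\lceil2^7\e\ell\rceil.
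\]
\end{enumerate}
\end{prop}

By (i), the Gaussian penalty $|m|\log N$ is attainable if and only if $\ell$ is at least of order $\log N$. Proposition~1 of Baraud (2010) asks for cells of size $\log^2n$. By (ii), with polynomial tails the exponent of the optimal penalty depends on the leading constant. Any general criterion must therefore involve $\e$.

\section{Proofs}\label{sec5}
We start with a deterministic lemma.

\begin{lem}\label{balls}
Let $\mathcal N\subset\R^n$ be nonempty, let $\Theta:\mathcal N^2\to\R$ be antisymmetric, and set
\[
\Gamma(v)=\inf_{g\in\mathcal N}\sup_{g'\in\mathcal N}\Big\{|g'-v|_2^2+\Theta(g,g')-\frac12|g'-g|_2^2\Big\}.
\]
There exists $z$ in the closed convex hull of $\mathcal N$ such that $|z-v|_2^2\le\Gamma(v)$ for all $v\in\R^n$.
\end{lem}

\begin{proof}
By compactness, it is enough to consider finitely many points $v_j$ and real numbers $\gamma_j>\Gamma(v_j)$, and to find $z$ in the convex hull such that $|z-v_j|_2^2\le\gamma_j$ for all $j$. There exist $g_j\in\mathcal N$ such that, for all $j$ and $k$,
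\[
\gamma_j\ge|g_k-v_j|_2^2+\Theta(g_j,g_k)-\tfrac12|g_k-g_j|_2^2.
\]
Let $\nu$ be a probability vector and $\bar g=\sum_k\nu_kg_k$. Multiply by $\nu_j\nu_k$ and sum. The terms in $\Theta$ cancel, and so do the two occurrences of $\sum_k\nu_k|g_k-\bar g|_2^2$. What remains is $\sum_j\nu_j\gamma_j\ge\sum_j\nu_j|\bar g-v_j|_2^2$. We conclude by the minimax theorem, applied to $(z,\nu)\mapsto\sum_j\nu_j(|z-v_j|_2^2-\gamma_j)$ with $z$ in the convex hull of the $g_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{upper}}
Fix $g\in\mathcal N$ and $v\in\mathbb Q^n$. For $g'\in\mathcal N$, write $u=g'-g$ and $\beta=f-(g+g')/2$. Then
\begin{equation}\label{e1}
\begin{split}
|g'-v|_2^2&=|g-v|_2^2-2\<u,\beta\>+2\<u,f-v\>\\
&\le|g-v|_2^2-2\<u,\beta\>+\tfrac1{16}|u|_2^2+16|f-v|_2^2.
\end{split}
\end{equation}

{\it The effect of clipping.} For $u_i\ne0$, let $s_i$ be the sign of $u_i$ and $\chi_i$ the projection of $s_i\xi_i$ onto $[-\tau_i/2,3\tau_i/2]$. The number $s_i([\xi_i+\beta_i]_{\tau_i}-\beta_i)$ is the projection of $s_i\xi_i$ onto $[-\tau_i-s_i\beta_i,\tau_i-s_i\beta_i]$. It is at most $\chi_i$ if $|\beta_i|\le\tau_i/2$. Otherwise it is at most
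\[
\tau_i+|\beta_i|\le\chi_i+4|\beta_i|\le\chi_i+8\beta_i^2/\tau_i.
\]
Since $|u_i|/\tau_i\le1/M\le1/128$ and $|\beta|_2^2\le2|f-g|_2^2+|u|_2^2/2$, we obtain
\begin{equation}\label{e2}
T(g,g')-2\<u,\beta\>\le2\sum_i|u_i|\chi_i+1024\e|f-g|_2^2+\tfrac1{16}|u|_2^2.
\end{equation}

{\it The large coordinates.} Assume that $|u_i|\ge16A$. If $|\xi_i|<|u_i|/16$, then $|u_i|\chi_i\le u_i^2/16$. In any case $|u_i|\chi_i\le\frac32M(u_i^2+1)\le2Mu_i^2$. Hence
\begin{equation}\label{e3}
\begin{split}
2\sum_{|u_i|\ge16A}|u_i|\chi_i&\le\tfrac18|u|_2^2+32\e^{-1}H_A(u/16,\xi)\\
&\le\tfrac14|u|_2^2+32K\omega(g')+32Z_1,
\end{split}
\end{equation}
where
\[
Z_1=\sup_{g'\in\mathcal N}\big\{\e^{-1}H_A(u/16,\xi)-|u/16|_2^2-K\omega(g')\big\}.
\]
Apply (S) at $x=g/16$ to finite subsets of $\mathcal N/16$. By \eqref{star} and monotone convergence, $\E Z_1\le K\omega(g)$.

{\it The small coordinates.} Let $X=\sum|u_i|\chi_i$, where sums and products now run over the indices with $0<|u_i|<16A$. Let $\lambda=1/(400MA^2)$. We claim that
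\begin{equation}\label{mgf}
\log\E e^{\lambda X}\le2\lambda(\lambda+1/M)|u|_2^2\le\lambda|u|_2^2/32.
\end{equation}
Note that $\chi_i\le s_i\xi_i+(-s_i\xi_i-\tau_i/2)_+$.

If $\xi\in\mathcal I$, this gives $\E\chi_i\le1/(2\tau_i)\le|u_i|/(2M)$. Moreover $\E\chi_i^2\le1$ and $\lambda|u_i|\chi_i\le1$. Thus \eqref{mgf} follows from independence and the inequality $e^y\le1+y+y^2$ for $y\le1$.

If $\xi\in\mathcal B$, set $\theta_i=2\lambda|u_i|\le1$. The Cauchy--Schwarz inequality and the bound $e^{\theta_iy_+}\le1+\theta_ie^y$ give
\[
(\E e^{\lambda X})^2\le\E e^{2\lambda\sum u_i\xi_i}\ \E\prod\big(1+\theta_ie^{-s_i\xi_i-\tau_i/2}\big)\le e^{4\lambda^2|u|_2^2}\prod\big(1+\theta_ie^{1-\tau_i/2}\big).
\]
For the last step we expanded the product and applied \eqref{B} to each term. Since $e^{1-\tau_i/2}\le2/\tau_i\le2|u_i|/M$, we get \eqref{mgf} again.

We now count the points of the nets. Let $r=2^k$ and $r'\ge r$. By \eqref{star}, the set $\{\omega\le r^2\}$ is stable under multiplication by $r/r'$. So (E) shows that its intersection with any ball of radius $4r'$ is covered by at most $e^{r^2}$ balls of radius $r'$. By induction, $|\mathcal N_k\cap B(x,4^jr)|\le e^{jr^2}$ for all $x$ and $j\ge1$. Therefore
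\[
\sum_{g'\in\mathcal N_k}e^{-\lambda|u|_2^2/32}\le e^{r^2}+\sum_{j\ge1}e^{r^2(j+1-\lambda16^j/32)}\le e^{Cr^2\log(1/\lambda)}.
\]
Let $Z_2=\sup_{g'\in\mathcal N}\{X-|u|_2^2/16-w(g')/4\}$. For $C_0$ large enough, \eqref{mgf} yields
\[
\E e^{\lambda Z_2}\le\sum_{k\ge0}\exp\big[4^k\big(C\log(1/\lambda)-\lambda L/4\big)\big]\le1,
\]
whence $\E Z_2\le0$.

{\it Conclusion.} We add \eqref{e1}, \eqref{e2}, \eqref{e3} and $2X\le|u|_2^2/8+w(g')/2+2Z_2$. The coefficients of $|u|_2^2$ sum to $1/2$, and $32K\omega\le w/2$ on $\mathcal N$. Consequently,
\[
|\hat f-v|_2^2\le\Gamma(v)\le|g-v|_2^2+1024\e|f-g|_2^2+16|f-v|_2^2+w(g)+32Z_1+2Z_2.
\]
Taking expectations and letting $v\to f$,
\[
\E|\hat f-f|_2^2\le(1+1024\e)|f-g|_2^2+\tfrac32w(g).
\]
Given $g_0\in G$, choose $k\ge0$ with $\omega(g_0)\le4^k\le4\omega(g_0)$, and $g\in\mathcal N_k$ with $|g-g_0|_2\le2^k$. Since $|f-g|_2^2\le(1+\e)|f-g_0|_2^2+(1+1/\e)4^k$, the risk is at most $(1+2^{11}\e)|f-g_0|_2^2+2L4^k$. \qed

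\subsection{A spread lemma for additive errors}
\begin{lem}\label{spread}
Let $p$ satisfy Assumption~\ref{dens}, and let $D\subset(0,+\infty)$ be finite and nonempty. Let $a$ be a random vector, with support $I$, whose nonzero coordinates have their moduli in $D$. Assume that for some $\pi:D\to\R_+$,
\[
\P(|a_i|=b_i\text{ for all }i\in I_0)\le\prod_{i\in I_0}\pi(b_i)
\]
for all $I_0\subset\{1,\ldots,n\}$ and all $b_i\in D$. Let $h_i=a_i\zeta_i$, where the $\zeta_i$ are i.i.d.\ uniform on $[1,2]$ and $a,\zeta,\eta$ are independent. Then
\[
\E\big|\E[h\,|\,h+\eta]\big|_2^2\le4e\,(\max D)^2\,\E|I|\sum_{b\in D}\frac{\pi(b)}{b\,p(4b)}.
\]
\end{lem}

\begin{proof}
Let $Y=h+\eta$, let $\mu$ be the law of $a$, and $P_0$ that of $\eta$. Given $a$, the density of $Y$ with respect to $P_0$ is
\[
\Lambda_a(y)=\prod_{i=1}^n\varphi_{a_i}(y_i),\qquad\varphi_b(y)=\frac1{p(y)}\int_1^2p(y-bz)\,dz.
\]
We have $\varphi_0=1$. We claim that $\varphi_{\pm b}\le1/(b\,p(4b))$ for $b>0$. For $|y|\le4b$, this holds because the integral is at most $1/b$. For $|y|>4b$, the concavity of $V$ gives
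\[
\varphi_{\pm b}(y)\le\frac{p(|y|-2b)}{p(|y|)}\le\frac{p(2b)}{p(4b)}\le\frac1{4b\,p(4b)}.
\]

Let $(a',h')$ be a copy of $(a,h)$ that is conditionally independent of it given $Y$, and let $I'$ be the support of $a'$. Then
\[
\E\big|\E[h|Y]\big|_2^2=\E\<h,h'\>\le4(\max D)^2\,\E|I\cap I'|.
\]
Set $\Lambda=\sum_a\mu(a)\Lambda_a$. Jensen's inequality, conditionally on $(a,Y)$, gives
\[
\E|I\cap I'|\le\E\log\sum_{a'}\mu(a')\Lambda_{a'}(Y)e^{|I\cap I'|}-\E\log\Lambda(Y).
\]
The quantity $\E\log\Lambda(Y)$ is a Kullback--Leibler divergence, hence nonnegative. Jensen's inequality, now conditionally on $a$, leads to
\[
\E|I\cap I'|\le\E\log\sum_{a'}\mu(a')e^{|I\cap I'|}\int\Lambda_a\Lambda_{a'}\,dP_0.
\]
The integral is a product over $i$. The $i$-th factor equals 1 if $i\notin I\cap I'$, and is at most $\sup\varphi_{a'_i}$ otherwise. The sum under the logarithm is therefore at most
\[
\sum_{a'}\mu(a')\prod_{i\in I}\Big(1+e\sum_{b\in D}\frac{\1\{|a_i'|=b\}}{b\,p(4b)}\Big)\le\Big(1+e\sum_{b\in D}\frac{\pi(b)}{b\,p(4b)}\Big)^{|I|},
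\]
as one sees by expanding the product. We conclude with $\log(1+y)\le y$.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}
Let $\tilde f$ satisfy ${\rm O}(\e,\omega)$ for the errors $\eta$.

{\it Condition (E).} Let $\kappa\ge1$ be a Lipschitz constant of $V$. By Hoeffding's lemma applied to the log-likelihood ratios, the Kullback--Leibler divergence between the laws of $f+\eta$ and $f'+\eta$ is at most $\kappa^2|f-f'|_2^2/2$. Set $t=1/(8\kappa)$ and $C_p=8/t^2$. Let $g_1,\ldots,g_N$ be $r$-separated points of $\{C_p\,\omega\le r^2\}\cap B(x,4r)$, so that $r^2\ge C_p$.

By \eqref{star}, the risk of $\tilde f$ at $tg_j$ is at most $r^2/C_p$. By Markov's inequality, the point $tg_k$ closest to $\tilde f$ is the true one with probability at least $1/2$. Fano's lemma gives $\frac12\log N\le\kappa^2(4tr)^2/2+\log2$. Thus $\log N\le r^2/4+2\log2\le r^2$.

{\it Condition (S).} Set $s=150\e^{-1/2}$ and $A=2sx_0$. Fix $x$, $F$, and $\xi\in\mathcal P(p)$ independent of $\eta$. Let $g=g(\xi)$ be any measurable function with values in $F$, and $u=g-x$. When $A\le|u_i|\le|\xi_i|$, let $b_i>x_0$ be the power of 2 such that $sb_i\le|u_i|<2sb_i$. For $j\ge0$, let $I_j$ be the set of these indices for which $x_j\le b_i<x_{j+1}$, and let $H^{(j)}=\sum_{i\in I_j}u_i^2$. We shall prove that, for every $j\ge0$,
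\begin{equation}\label{block}
\frac{\E H^{(j)}}{64\e}\le\E\big[|u|_2^2+44\e^{-3}\omega(g)\big].
\end{equation}
This is enough. Indeed, by \eqref{tails} and the definition of $J$,
\[
\sum_{j\ge J}\E H^{(j)}\le\sum_i\E\big[\xi_i^2\1\{|\xi_i|\ge sx_J\}\big]\le4n\,\E\big[\eta_1^2\1\{|\eta_1|\ge x_J\}\big]\le4.
\]
Averaging \eqref{block} over $j<J$, we get
\[
\E\Big[\frac{H_A(u,\xi)}{64J\e}-|u|_2^2-44\e^{-3}\omega(g)\Big]\le\frac1{16\e}\le44\e^{-3}\omega(x),
\]
and it remains to take for $g$ the maximizer.

Let us prove \eqref{block}. Define $a_i={\rm sign}(u_i)\,b_i$ for $i\in I_j$, and $a_i=0$ otherwise. Let $D$ be the set of powers of 2 in $[x_j,x_{j+1})$. Then $|D|\le\varrho_j^{1/3}$ and $\max D\le\varrho_j^{1/3}x_j$. Since $|a_i|=b$ implies $|\xi_i|\ge sb$, Lemma~\ref{spread} applies with $\pi(b)=q(sb/2)$.

The monotonicity of $y^3p(y)$ gives $q(y)\le yp(y)$ for $y\ge x_0$, and also $p(sb/2)\le(16/s)^3p(8b)$. Hence, for $b\in D$,
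\[
\frac{\pi(b)}{b\,p(4b)}\le\frac{2048}{s^2}\,\frac{p(8b)}{p(4b)}\le\frac{2048}{s^2\varrho_j}.
\]
With $h$ as in the lemma, we obtain
\[
\E\big|\E[h\,|\,h+\eta]\big|_2^2\le8192\,e\,s^{-2}x_j^2\,\E|I_j|\le\e\,\E|h|_2^2.
\]

Let $t=16\e/s\le1$, and consider the random signal $f=tx+h$ observed with the errors $\eta$. By the last inequality, its Bayes risk is at least $(1-\e)\E|h|_2^2$. On the other hand, conditionally on $(\xi,\zeta)$, we may apply ${\rm O}(\e,\omega)$ with the competitor $tg$. Thus
\[
(1-\e)\E|h|_2^2\le\E|\tilde f-f|_2^2\le\E\big[(1+\e)|h-tu|_2^2+\omega(g)\big].
\]
Now $|h|_2^2\le4H^{(j)}/s^2$ and $\<h,u\>\ge H^{(j)}/(2s)$. Expanding the square,
\[
\frac{8\e}{s^2}\E H^{(j)}=\Big(\frac ts-\frac{8\e}{s^2}\Big)\E H^{(j)}\le\E\big[2t^2|u|_2^2+\omega(g)\big].
\]
Dividing by $2t^2=512\e^2/s^2$ gives \eqref{block}. \qed

\subsection{Proof of Theorem~\ref{bern}}
Here $\eta$ is a Laplace vector. We use two results of Talagrand, valid for every finite set $T$ in any dimension. For $\xi\in\mathcal B$, generic chaining (Talagrand, 2005, Section~1.2) gives
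\[
\E\max_{t\in T}\<t,\xi\>\le C\big[\gamma_2(T,|\cdot|_2)+\gamma_1(T,|\cdot|_\infty)\big].
\]
By Talagrand (1994), the bracket is at most $C\,\E\max_{t\in T}\<t,\eta\>$. Thus, for a numerical constant $C_*\ge8$,
\begin{equation}\label{tal}
\E\max_{t\in T}\<t,\xi\>\le C_*\E\max_{t\in T}\<t,\eta\>.
\end{equation}
We add offsets by tensorization, as Liu (2025) and van Handel (2025) did in the subgaussian case.

\begin{lem}\label{offset}
For $\xi\in\mathcal B$ and finitely many pairs $(t_j,b_j)\in\R^n\times\R$,
\[
\E\max_j\{\<t_j,\xi\>+b_j\}\le\E\max_j\{C_*\<t_j,\eta\>+b_j\}.
\]
\end{lem}

\begin{proof}
Let $j(\xi)$ be a maximizer on the left, $\bar b=\E b_{j(\xi)}$ and $\delta>0$. The concatenation $\Xi$ of $N$ independent copies $\xi^{(1)},\ldots,\xi^{(N)}$ of $\xi$ satisfies \eqref{B} in $\R^{nN}$. Let $T_N$ be the set of the vectors $(t_{j_1},\ldots,t_{j_N})$ such that $\sum_kb_{j_k}\ge N(\bar b-\delta)$. It contains $(t_{j(\xi^{(k)})})_{k\le N}$ with probability tending to 1. After division by $N$, all the variables involved are bounded in $L^2$. Hence, by \eqref{tal},
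\[
\E\<t_{j(\xi)},\xi\>\le\liminf_{N\to\infty}\frac1N\E\max_{t\in T_N}\<t,\Xi\>\le\E\max_j\{C_*\<t_j,\eta\>+b_j\}-\bar b+\delta.\qedhere
\]
\end{proof}

{\it Proof of (i).} Since $\eta\in\mathcal B$, (E) follows from Theorem~\ref{lower}. Fix $x$ and $F$. Let $g$ be a random element of $F$, coupled with $\eta$ in an arbitrary way. Set $u=g-x$ and $h=\E[\eta|g]$. By Jensen's inequality, $h\in\mathcal B$.

Let $N=\lceil1/\e\rceil$ and $t=4\e/(1+\e)\le1$, and let $(g^{(k)},h^{(k)})_{k\le N}$ be independent copies of $(g,h)$. Take
\[
f=\frac{tx+h^{(1)}}{\sqrt N},\qquad\xi=\frac{h^{(2)}+\cdots+h^{(N)}}{\sqrt N}\in\mathcal B.
\]
By exchangeability, $\E[h^{(1)}|f+\xi]=N^{-1}\sum_kh^{(k)}$. The Bayes risk is therefore $(1-1/N)\E|h|_2^2/N$. The oracle inequality with the competitor $tg^{(1)}/\sqrt N$ gives
\[
(1-\e)\E|h|_2^2\le\E\big[(1+\e)|h-tu|_2^2+N\omega(g)\big].
\]
After expanding and dividing by $16\e^2$,
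\[
\E\Big[\frac{\<h,u\>-|h|_2^2/4}{2\e}-|u|_2^2-\e^{-3}\omega(g)\Big]\le0.
\]
For $t_g=u-h/2$, which is a function of $g$, this reads
\begin{equation}\label{dual}
\E\Big[\frac{\<t_g,\eta\>+|g-x-t_g|_2^2}{2\e}-|g-x|_2^2-\e^{-3}\omega(g)\Big]\le0.
\end{equation}

The left-hand side of \eqref{dual} is convex and continuous in $(t_g)_{g\in F}$. It depends on the coupling only through $(\P(g=y),\E[\eta\1\{g=y\}])_{y\in F}$, and does so linearly. This vector ranges over a compact convex set, by weak-$*$ compactness of the set of conditional laws of $g$ given $\eta$. By the minimax theorem, the infimum over $(t_g)$ of the maximum over all couplings is nonpositive. That maximum is the expected maximum in ${\rm W}(\e,\e^{-3})$. Since $\omega(x)>0$, (i) follows.

{\it Proof of (ii).} Let $(t_g)$ be given by ${\rm W}(\e,K)$. Set $A=1/\e$, $u_g=g-x$, $e_g=u_g-t_g$ and $\phi(y)=(|y|-A/2)_+$. If $|u_{g,i}|\ge A$, then $|e_{g,i}|\ge|u_{g,i}|/4$ or $\phi(t_{g,i})\ge|u_{g,i}|/4$. Hence $H_A(u_g,\xi)\le16|e_g|_2^2+4\sum_i\phi(t_{g,i})|\xi_i|$, and
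\begin{equation}\label{Hbound}
\frac{H_A(u_g,\xi)}{16C_*\e}\le\frac{|e_g|_2^2}{8\e}+\frac1{4C_*\e}\sum_i\phi(t_{g,i})|\xi_i|.
\end{equation}
For any real numbers $b_g$,
\begin{align*}
\E\max_g\Big\{\frac1{C_*}\sum_i\phi(t_{g,i})|\xi_i|+b_g\Big\}&\le\E\max_g\Big\{\sum_i\phi(t_{g,i})|\eta_i|+b_g\Big\}\\
&\le\E\max_g\Big\{\sum_i\phi(t_{g,i})(\eta_i+1)+b_g\Big\}\\
&\le\E\max_g\Big\{\<t_g,\eta\>+\sum_i\phi(t_{g,i})+b_g\Big\}.
\end{align*}
The first line is Lemma~\ref{offset}. The second is Jensen's inequality, since $\E|\eta_i|\le1$ and the difference of two independent copies of $|\eta_i|$ has the law of $\eta_i$. The third is the contraction principle. It holds with offsets, one sign at a time, because
\[
\max_{j,k}\{\phi(y_j)-\phi(y_k)+b_j+b_k\}\le\max_{j,k}\{y_j-y_k+b_j+b_k\}.
\]

Finally, $\sum_i\phi(t_{g,i})\le|t_g|_2^2/(2A)\le\e(|u_g|_2^2+|e_g|_2^2)$. Together with \eqref{Hbound}, this bounds the left-hand side of ${\rm S}(16C_*\e,A,K)$ by
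\[
\E\max_g\Big\{\frac{\<t_g,\eta\>+|e_g|_2^2}{4\e}-\frac34|u_g|_2^2-K\omega(g)\Big\}\le\frac12K\omega(x).
\]
This proves (ii). The last assertion follows from Theorem~\ref{upper}. \qed

\subsection{Proof of Theorem~\ref{counter}}
Throughout, $d$ is large.

{\it The construction.} Define heights by $y_d=4^d$ and $y_{j-1}=16^{y_j}$ for $2\le j\le d$. Set
\[
Q=y_1^3,\quad k_j=Q/y_j^2,\quad m_j=8^{y_j},\quad\rho^2=dQ,\quad R=2^{-d-2}\rho^2.
\]
We build a rooted tree of depth $d$, in which each node $v$ owns a block $B_v$ of coordinates. The blocks are disjoint. For $1\le j\le d$, the block of a node of depth $j-1$ consists of $k_j$ groups of $m_j$ coordinates. The children of this node are the $m_j^{k_j}$ ways of picking one coordinate in each group. For such a child $v$, we let $\phi_v$ be the indicator of the picked coordinates, normalized in $\ell_2$. The block of a leaf $\ell$ has $Q$ coordinates, and $\psi_\ell$ is its normalized indicator.

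There are at most $e^{5Q/y_j}$ nodes of depth $j\ge1$. The total number of coordinates is thus at most $e^Q$. This is at most $n$, because $\log^*(e^Q)\le d+\log^*d+C<2d$. The remaining coordinates play no role.

Write $v\preceq\ell$ for the $d$ nodes, other than the root, on the path from the root to the leaf $\ell$. Let
\[
\theta_\ell=\psi_\ell+\frac1{\sqrt d}\sum_{v\preceq\ell}\phi_v,\qquad G=\{t\theta_\ell:\ \ell\text{ a leaf},\ 0\le t\le\rho\}.
\]
Note that $|\theta_\ell|_2^2=2$. We take $\omega=R$ on $G$ and $\omega=+\infty$ elsewhere.

{\it Proof of (ii).} Go down the tree by picking in each group the coordinate with the largest $|\eta_i|$. Let $\ell$ be the leaf reached and $g=\rho\theta_\ell$. The coordinates of $g$ picked at step $j$ are equal to $y_j$. Since $m_jq(y_j)\ge1$, each of them is hidden with probability at least $1/2$. For $A=2^d$, this gives $\E H_A(g,\eta)\ge\frac12\sum_jk_jy_j^2=\rho^2/2$. Therefore
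\[
\E\big[8H_A(g,\eta)-|g|_2^2-2^dR\big]\ge\tfrac74\rho^2>2^dR,
\]
and ${\rm S}(1/8,2^d,2^d)$ fails at $x=0$. Let $\e=1/(128C_*)$. If some estimator satisfied ${\rm O}(\e,\e^32^d\omega)$ over $\mathcal B$, the proof of Theorem~\ref{bern} would give ${\rm S}(1/8,1/\e,2^d)$ for $\omega$ and $\eta$. This is a contradiction.

{\it The estimator for (i).} Flag a leaf $\ell$ if $|\<Y,\psi_\ell\>|>2\sqrt R$. For $2\le j\le d$, flag a node $v$ of depth $j-1$ if
\[
N_v=\sum_{i\in B_v}\big(\1\{|Y_i|\ge1\}-q(1)\big)>2\cdot4^{-d}k_j.
\]
Call a node {\it active} if it is flagged or has a flagged descendant. For $g=t\theta_\ell$, estimate $\<f,g\>$ by
\[
\hat c(g)=t\Big(\<Y,\psi_\ell\>+\frac1{\sqrt d}\sum_{v\preceq\ell,\ v\text{ active}}\<Y,\phi_v\>\Big),
\]
and write $\hat c(g)-\<f,g\>=t\delta_\ell$. Apply Lemma~\ref{balls} to $\mathcal N=G$ and
\[
\Theta(g,g')=2\hat c(g')-2\hat c(g)+|g|_2^2-|g'|_2^2,
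\]
and let $\tilde f$ be the point of smallest norm with the properties stated there. Then $|\tilde f|_2\le\sqrt2\rho$ and, for all $g=t\theta_\ell\in G$,
\begin{equation}\label{agg}
|\tilde f-f|_2^2\le|f-g|_2^2+\sup_{g'=t'\theta_{\ell'}\in G}\Big\{2t'\delta_{\ell'}-2t\delta_\ell-\frac12|g'-g|_2^2\Big\}.
\end{equation}
If $|f|_2>d\rho$, the bound on $|\tilde f|_2$ already gives $|\tilde f-f|_2^2\le(1+C/d)|f-g|_2^2$ for all $g\in G$. We therefore assume that $|f|_2\le d\rho$.

{\it A good event.} Let $\mathcal V$ consist of the nodes $v$ such that $\sum_{i\in B_v}f_i^2\ge1$ and of their ancestors, the root excepted. This set is deterministic and $|\mathcal V|\le d^3\rho^2$. Let $\Omega$ be the event on which
\begin{itemize}
\item $|\<\eta,\psi_\ell\>|\le\sqrt R$ for all leaves $\ell$;
\item $|N_v-\E N_v|\le4^{-d}k_j$ for all $v$ of depth $j-1$, $2\le j\le d$;
\item $|\<\eta,\phi_v\>|\le\sqrt R/d$ for all $v\in\mathcal V$.
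\end{itemize}
We use \eqref{B} for the first and third items (note that $R\le Q$), and Hoeffding's inequality for the second. Since $16^{-d}k_j/m_j\ge3Q/y_{j-1}$,
\[
\P(\Omega^c)\le2e^{5Q/y_d-R/4}+2\sum_{j=2}^de^{-Q/y_{j-1}}+2d^3\rho^2e^{1-\sqrt R/d}\le e^{-Q^{1/4}}.
\]
The loss never exceeds $(d+2)^2\rho^2$, so $\Omega^c$ contributes at most $R$ to the risk.

{\it The errors $\delta_\ell$ on $\Omega$.} The function $y\mapsto\P(|y+\eta_1|\ge1)-q(1)$ is nondecreasing in $|y|$ and equals $q(1)(\cosh(\sqrt2y)-1)$ on $[-1,1]$. It thus lies between $\frac14\1\{|y|\ge1\}$ and $y^2$. The upper bound, together with the first two items, shows that on $\Omega$ every flagged node belongs to $\mathcal V$. So does every active node.

Conversely, let $v$ have depth $j\ge2$ and satisfy $|\<f,\phi_v\>|>\sqrt R/d$. Let $\nu$ be the number of coordinates in the support of $\phi_v$ for which $|f_i|\ge1$. Then
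\[
\sqrt R/d<\sqrt{k_j}+d\rho\sqrt{\nu/k_j}.
\]
Since $\sqrt{k_j}\le\sqrt R/(2d)$, we get $\nu\ge2^{-d-4}d^{-4}k_j>12\cdot4^{-d}k_j$. Hence the parent of $v$ is flagged on $\Omega$.

Along the path to a leaf $\ell$, the active nodes form an initial segment. For each of them, the error made on $\<f,\phi_v\>$ is at most $\sqrt R/d$. For the first inactive node it is at most $|f|_2$. For the later ones it is again at most $\sqrt R/d$, because their parents are not flagged. Consequently,
\begin{equation}\label{delta}
|\delta_\ell|\le2\sqrt R+|f|_2/\sqrt d,\qquad\text{and}\quad|\delta_\ell|\le2\sqrt R\ \text{ if $\ell$ is flagged}.
\end{equation}

{\it Conclusion.} Fix $g=t\theta_\ell$ and let $b=|f-g|_2$, so that $|f|_2\le b+\sqrt2t$. If $\ell$ is not flagged, then $|\<f,\psi_\ell\>|\le3\sqrt R$, whence $t\le b+3\sqrt R$. Whether $\ell$ is flagged or not, \eqref{delta} therefore gives $\delta_\ell^2\le C(R+b^2/d)$.

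For $\ell'=\ell$, the expression in braces in \eqref{agg} is $2(t'-t)\delta_\ell-(t'-t)^2\le\delta_\ell^2$. For $\ell'\ne\ell$, we have $|g'-g|_2^2\ge t^2+t'^2$, and this expression is at most
\[
2(t+t')\Big(2\sqrt R+\frac{b+\sqrt2t}{\sqrt d}\Big)-\frac{t^2+t'^2}2\le C\Big(R+\frac{b^2}d\Big).
\]
This proves (i). \qed

\subsection{Proof of Proposition~\ref{histo}}
Constants may depend on the parameters listed in the statement.

{\it Upper bounds.} Condition (E) holds for $\lambda\ge3+\log(2N)$, as one sees by taking $\Delta_m=|m|\log(2N)$. Let $\e'=2^{-11}\e$ and $A\ge1$. For an interval $I$ that is a union of cells, let $W_I$ be the $k_I$-th largest of the $|\eta_i|$, $i\in I$, where $k_I=\lceil\e'|I|\rceil\ge k_1$. Set
\[
Z_I=|I|\,W_I^2\,\1\{W_I\ge A\}/\e'.
\]
If $u$ is constant on $I$, the contribution of $I$ to $H_A(u,\eta)/\e'-|u|_2^2$ is at most $Z_I$. Indeed, it is positive only if at least $k_I$ coordinates are hidden. For $x\in S_m$ and $g\in S_{m'}$, it follows that
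\[
H_A(g-x,\eta)/\e'-|g-x|_2^2\le\lambda(|m|+|m'|)+\sum_I(Z_I-\lambda)_+.
\]
Thus ${\rm S}(\e',A,C+1)$ holds as soon as $\sum_I\E(Z_I-\lambda)_+\le C\lambda$. To check this, we use the union bound $\P(W_I\ge y)\le(eq(y)/\e')^{k_I}$ and take $A$ large enough.

In the Laplace case, we get $\P(Z_I>z)\le e^{-c\sqrt{z\ell}}$. There are at most $N^2$ intervals, so $\lambda=C(\log N+\ell^{-1}\log^2N)$ is suitable.

In the Pareto case, $\P(W_I\ge y)\le2^{-k_I}(A/y)^{\gamma k_1}$ for $y\ge A$, whence $\P(Z_I>z)\le C2^{-\e'|I|}(|I|/z)^{\gamma k_1/2}$. There are at most $N$ intervals of each length, so the sum is at most $CN\lambda^{1-\gamma k_1/2}$, and $\lambda=CN^{2/(\gamma k_1)}$ is suitable. In both cases we conclude by Theorem~\ref{upper}.

{\it Lower bounds.} Assume that $\lambda$ is attainable. The multiples of the indicator of a cell have $\omega\le3\lambda$. Apply (E) for $C_p\,\omega$ to $N$ such vectors of norm $r=(3C_p\lambda)^{1/2}$. This gives $\lambda\ge c\log N$.

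Next, define $y$ by $q(y)^{k_2}=1/N$. With probability at least $1/2$, some cell contains $k_2$ errors of modulus at least $y$. In that case let $g$ be $y$ times the indicator of such a cell, and otherwise let $g=0$. Assume that $y\ge300x_0\e^{-1/2}$. All the hidden coordinates of $g$ then belong to the same set $I_j$, for a deterministic $j$. Since $k_2\ge128\e\ell$, inequality \eqref{block} with $x=0$ gives $\ell y^2/2\le132\e^{-3}\lambda$.

In the Laplace case $y\ge(\log N)/(\sqrt2\ell)$, and in the Pareto case $y\ge cN^{1/(\gamma k_2)}$, which gives the result. If $y<300x_0\e^{-1/2}$, then $\log N\le C\ell$ in the first case and $N\le C$ in the second, and the bound $\lambda\ge c\log N$ is enough. \qed

\end{document}
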